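# A Smoothed Subexponential Bound for a Complementarity Active-Set Algorithm on Bounded MPECs with Lipschitz Feasibility Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** A randomized version of the complementarity active-set algorithm of Júdice, Sherali, Ribeiro and Faustino is analyzed for programs with linear complementarity constraints. The linear cost and the right-hand side carry independent uniform noise of size $\sigma$. We assume that the feasible sets are bounded, the objective has a Lipschitz Hessian, the equality subproblems are finitely solvable, and feasibility can be restored by a correction proportional to a change of the right-hand side. Neither nondegeneracy nor finiteness of the set of stationary values is assumed. Let $P\ge8$ be an integer bounding the number $\nu$ of variables, $1/\sigma$ and the constants in these assumptions. With probability at least $1-2/P$, the algorithm finds an exact strongly stationary point and strict local minimizer of the perturbed problem after at most $P^{101\cdot4^{\sqrt{\log_2\nu}}}$ subproblem solves. This is $\exp(\nu^{o(1)})$ when $P$ is polynomial in $\nu$.

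**Keywords** Complementarity constraints · Active-set algorithm · Degeneracy · Smoothed analysis

## 1 Introduction

Optimization problems whose constraints contain a complementarity system are called mathematical programs with equilibrium constraints (MPECs). They arise from bilevel programs and equilibrium models [1]. This paper concerns the case of linear constraints,

$$\min\ f(w,z,y)\quad\text{s.t.}\quad Ew=q+Mz+Ny,\quad Ay=b,\quad w,z,y\ge0,\quad z^Tw=0, \tag{1}$$

where $w,z\in\mathbb R^n$, $y\in\mathbb R^m$, and $f$ may be nonconvex.

Júdice, Sherali, Ribeiro and Faustino [2] proposed the complementarity active-set algorithm (CASET) for (1). By their main result [2, Theorem 3.3], it stops after finitely many iterations at a strongly stationary point [3], or detects infeasibility or unboundedness. The theorem requires nondegeneracy, finitely solvable equality subproblems, and finitely many stationary values for each subproblem. It gives no iteration bound.

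The method in [4] works under a uniform linear independence condition. Degenerate points are handled in [5, 6], and finite termination at a B-stationary point under a Mangasarian–Fromovitz condition is proved in [7]. Recent methods reach B-stationarity almost surely by sampling branches [8], or in the limit when the other constraints are bounds [9]. These are finiteness or convergence results, and the branches or active sets on which the finiteness proofs rest are exponentially many. The worst case is hard even without complementarity: finding a KKT point of a quadratic function on a box is CLS-complete [10].

Smoothed analysis [11] studies an arbitrary instance after a small random perturbation. It has given good bounds for linear programming and for combinatorial local search [12–14]. For (1), perturbation yields linear independence almost surely [15]. It does not yield a useful margin, since positive basic variables can remain exponentially small (Sect. 4.3). We know of no published subexponential smoothed bound for computing an exact strongly stationary point of (1).

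We prove such a bound for a randomized version of CASET (Theorem 3.4). Of the three hypotheses of [2], only finite solvability of the subproblems is kept, and no condition number of a basis enters the bound. The point found is also a strict local minimizer. In exchange, we assume bounded feasible sets, a Lipschitz Hessian and a Lipschitz restoration rule, and the guarantee concerns the perturbed problem. For fixed unperturbed data we claim nothing beyond [2].

Several ingredients have precedents. The generic properties in Theorem 3.1 are of the kind proved in [15, 16]. Random linear costs are known to separate competing solutions [17]. A leader perturbed by a random walk seldom changes [18], and random homotopies are used for polynomial systems [19]. Counting configurations against the number of conditions they impose on the noise is central in [12, 13]. Here two random walks are combined, one for the cost and a slower one for the right-hand side. They exclude near-degeneracy around the final iterate, although it may persist elsewhere.

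Section 2 describes the algorithm, and Sect. 3 proves the bound. Section 4 verifies the assumptions for two classes of problems and discusses degeneracy. Some remarks close the paper.

## 2 Randomized Complementarity Active-Set Algorithm

Write $x=(w,z,y)\in\mathbb R^\nu$, where $\nu=2n+m\ge2$. Collect the equations of (1) as $Gx=g$, with $G\in\mathbb R^{p\times\nu}$ and $g=(q,b)$. Put

$$F(g)=\{x\ge0:\ Gx=g,\ z^Tw=0\},\qquad f_c(x)=f(x)+c^Tx.$$

Norms are Euclidean unless indicated, and $e$ is the vector of ones.

Fix $f$, $G$, a nominal right-hand side $\bar g=(\bar q,\bar b)$ and $\sigma\in(0,1]$. Let the components of $c$ and $g-\bar g$ be independent and uniform on $[-\sigma,\sigma]$. The problem to be solved is

$$\min\{f_c(x):\ x\in F(g)\}. \tag{2}$$

Let $B(x)=\{j:x_j>0\}$. An index $j\notin B(x)$ is *releasable* if it belongs to $y$, or if its complementary variable is also zero. A point $x\in F(g)$ is *face-stationary* for $(c,g)$ if, for some $\mu$, the vector

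$$\lambda=\nabla f_c(x)-G^T\mu$$

vanishes on $B(x)$. Thus $x$ is a KKT point of the equality problem in which its zero components are fixed. It is *strongly stationary* if $\mu$ can be chosen so that also $\lambda_j\ge0$ for every releasable $j$. For $\varepsilon\ge0$, let

$$\mathcal T(x,\varepsilon)=\{d:\ Gd=0,\ d_j=0\text{ whenever }x_j\le\varepsilon\}.$$

**Assumptions** Let $U=\{g':\|g'-\bar g\|_\infty\le2\sigma\}$, and let $X$ be the convex hull of $\bigcup_{g'\in U}F(g')$. There is $\rho\ge1$ such that the following hold.

- **(A1)** $\|G\|\le\rho$, and $\|x\|\le\rho$ on $X$. A point $\bar x\in F(\bar g)$, independent of the perturbation, is given.
- **(A2)** $f$ is $C^2$ on an open set containing $X$. On $X$, the norms of $\nabla f$ and $\nabla^2f$ are at most $\rho$, and $\nabla^2f$ is $\rho$-Lipschitz.
- **(A3)** Given $g',g''\in U$ and $x\in F(g'')$, a *restoration* returns a point of $F(g')$ within distance $\rho\|g'-g''\|$ of $x$.
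- **(A4)** Given $c'\in\mathbb R^\nu$, $g'\in U$ and $x\in F(g')$, a *face solve* returns a face-stationary point for $(c',g')$ whose value is at most $f_{c'}(x)$.

Assumption (A4) is the finite solvability hypothesis of [2]. A face solve consists of the iterations of CASET between two releases of a constraint. Assumption (A3) is a regularity condition, but it does not require independent active constraints. All rules, including the choices made below, are fixed Borel functions of the points and current data to which they are applied.

The algorithm works in rounds, each with an integer parameter $P\ge\max\{8,\nu,\rho,1/\sigma\}$. Let $\omega$ be the least positive integer with $2^{\omega(\omega+3)}>\nu$. Then

$$\omega\le\sqrt{\log_2\nu}. \tag{3}$$

This is clear for $\omega=1$; otherwise $\omega^2\le(\omega-1)(\omega+2)\le\log_2\nu$. For $i=1,\dots,\omega$, define

$$\eta_i=P^{-4^{i+2}},\quad \theta=\eta_\omega^3,\quad \kappa=P^{-12},\quad h=\kappa\theta,\quad K=\frac{P^{-6}}{h^2},\quad \ell_i=\frac{\eta_i^2}{h^2}.$$

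Thus $K=P^{18+96\cdot4^\omega}$, and the $\ell_i$ are integers not exceeding $K$. Let $\gamma_k$ be the largest $\eta_i^2$ for which $\ell_i$ divides $k$, and let $\gamma_k=0$ if there is none. Then

$$\sum_{k=1}^{3K}\gamma_k\le\sum_{i=1}^\omega\frac{3K}{\ell_i}\eta_i^2=3\omega P^{-6}\le3P^{-5}\le\sigma. \tag{4}$$

**Randomized Complementarity Active-Set Algorithm (RCASET)**

**Step 0.** *Path of Data.* Draw independently $\tau$ uniform on $\{K+1,\dots,2K\}$, standard Gaussian vectors $\xi^k\in\mathbb R^\nu$, and vectors $\zeta^k$ uniform on $[-1,1]^p$. Set $(c^\tau,g^\tau)=(c,g)$ and compute the earlier data backwards from

$$c^k=c^{k-1}+h\xi^k,\qquad g^k=g^{k-1}+\gamma_k\zeta^k,\qquad k=\tau,\dots,1. \tag{5}$$

Start a pool of points containing only $\bar x$, and set $k=0$.

**Step 1.** *Restoration and Face Solve.* Restore a copy of every pool point to $F(g^k)$. Apply a face solve to the copy with the least value of $f_{c^k}$. Add the result $x^k$ to the pool.

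**Step 2.** *Release of a Constraint.* If $x^k$ is not strongly stationary for $(c^k,g^k)$, choose a releasable index with a negative multiplier. Increase that variable to obtain a point of $F(g^k)$ with a strictly smaller value, and apply a face solve. Add the result $x^k_+$ to the pool.

**Step 3.** *Curvature Test.* If some unit vector $d\in\mathcal T(x^k,\theta)$ satisfies $d^T\nabla^2f(x^k)d<\kappa$, choose one and add both points $x^k\pm\theta d$ to the pool.

**Step 4.** *Update.* If $k<\tau$, increase $k$ by one and return to Step 1. Otherwise, stop if $x^\tau$ is strongly stationary and $\nabla^2f(x^\tau)$ is positive definite on $\mathcal T(x^\tau,0)$. If this test fails, double $P$ and start a new round at Step 0.

By (4), every $g^k$ lies in $U$. All points added in iteration $k$ belong to $F(g^k)$, so complementarity holds throughout.

## 3 Convergence of the Randomized Algorithm

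We first check that Step 2 can be carried out and that the stopping test is correct.

**Theorem 3.1** *Under* (A1)–(A4), *almost every $(c',g')\in\mathbb R^\nu\times U$ has the following properties.*

1. *At a face-stationary point that is not strongly stationary, the descent required in Step 2 is possible.*
2. *A strongly stationary point $x$ at which $\nabla^2f(x)$ is positive definite on $\mathcal T(x,0)$ is a strict local minimizer.*

*Proof* Exclude those $g'$ that lie in a proper subspace spanned by columns of $G$. They form a null set. For the remaining $g'$ and every $x\in F(g')$, the columns indexed by $B(x)$ span $\mathbb R^p$. Multipliers are then unique.

Let $j$ be releasable with $\lambda_j<0$. There is $d$ with $Gd=0$, $d_j=1$ and $d_i=0$ for the other $i\notin B(x)$. The point $x+\alpha d$ is feasible for small $\alpha>0$, and $\nabla f_{c'}(x)^Td=\lambda_j<0$. This proves the first property, as in [2, Theorem 3.2].

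Next fix $B$ and $j\notin B$. Suppose that a face-stationary point has support $B$ and $\lambda_j=0$. Then $(c',g')$ is a $C^1$ function of $x_B$, $\mu$ and the components of $c'$ outside $B\cup\{j\}$. These are $\nu+p-1$ parameters, so such data form a null set, which we also exclude.

At a strongly stationary point $x$, all releasable indices now have positive multipliers. Near $x$, the set $F(g')$ lies in the polyhedron defined by $Gu=g'$, $u\ge0$, and $u_j=0$ for the nonreleasable $j\notin B(x)$. On this polyhedron, $x$ is a KKT point with critical cone $\mathcal T(x,0)$. Positive definiteness of the Hessian on that cone implies strict local minimality [20]. □

Each $(c^k,g^k)$ has a density, so these properties hold almost surely at every iteration.

We analyze one round through a *forward experiment*. In it, $(c^0,g^0)$ has the distribution of $(c,g)$ and is independent of the increments. The data evolve forwards by (5), and Steps 1–3 are run for $k=0,\dots,3K$. The index $\tau$ is drawn independently of this run. By (4), the right-hand sides again stay in $U$.

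Call iteration $k$ *productive* if Step 3 adds points, or if Step 2 gives $\|x^k_+-x^k\|>\theta$. Put $r_i=P^{13}\eta_i$. The next result shows that productive iterations and large displacements are rare.

**Theorem 3.2** *Under* (A1)–(A4), *in the forward experiment,*

$$\Pr(\tau\text{ is productive})\le P^{-2},\qquad \Pr\big(\|x^\tau-x^{\tau-\ell_i}\|>r_i/2\big)\le P^{-2}\quad(i=1,\dots,\omega).$$

*Proof* Put $Y_k=f_{c^k}(x^k)$ and $\Gamma_k=P^3\sum_{j=1}^k\gamma_j$. For $k\le3K$ we have $\mathbb E\|c^k\|^2\le\nu(\sigma^2+3Kh^2)\le2\nu$, and hence $\mathbb E\|c^k\|\le P$.

Let $0\le j\le k<k+\ell\le3K$. Let $u,v$ be points added to the pool in iterations $j,\dots,k$, chosen as functions of the data up to iteration $k$. We claim that

$$\mathbb EY_{k+\ell}\le\tfrac12\mathbb E\big[f_{c^k}(u)+f_{c^k}(v)\big]-h\sqrt{\tfrac{\ell}{2\pi}}\ \mathbb E\|u-v\|+\Gamma_{k+\ell}-\Gamma_j. \tag{6}$$

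Restoration in iteration $k+\ell$ moves each of $u,v$ by at most $\rho\sqrt p\,(\gamma_{j+1}+\dots+\gamma_{k+\ell})$. Here $p\le\nu$, because (A1) and (A3) imply that $G$ is onto. On $X$, the function $f_{c^{k+\ell}}$ has Lipschitz constant at most $\rho+\|c^{k+\ell}\|$, whose mean is at most $2P$. Since $2P\rho\sqrt p\le P^3$, Step 1 gives

$$\mathbb EY_{k+\ell}\le\mathbb E\min\{f_{c^{k+\ell}}(u),f_{c^{k+\ell}}(v)\}+\Gamma_{k+\ell}-\Gamma_j.$$

The minimum of two numbers is their average minus half their absolute difference. Condition on the data up to iteration $k$. The average then has mean $\frac12[f_{c^k}(u)+f_{c^k}(v)]$. The difference is Gaussian with standard deviation $h\sqrt\ell\,\|u-v\|$, so its expected absolute value is at least $\sqrt{2/\pi}$ times this number. This proves (6).

Apply (6) with $j=k$ and $\ell=1$, choosing the points as follows.

- If Step 3 adds points, take $u,v=x^k\pm\theta d$. Since $\rho\theta\le\kappa$, their average value is at most $Y_k+\kappa\theta^2/2+\rho\theta^3/6\le Y_k+\frac23\kappa\theta^2$. Their distance is $2\theta$.
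- If the iteration is productive only through Step 2, take $u=x^k$ and $v=x^k_+$. Their average value is at most $Y_k$, and their distance exceeds $\theta$.
- Otherwise take $u=v=x^k$.

We have $h\theta=\kappa\theta^2=P^{12}h^2$, and both $\sqrt{2/\pi}-2/3$ and $1/\sqrt{2\pi}$ exceed $1/8$. Therefore

$$\mathbb EY_{k+1}-\Gamma_{k+1}\le\mathbb EY_k-\Gamma_k-\tfrac18P^{12}h^2\Pr(k\text{ is productive}). \tag{7}$$

In particular, $a_k=\mathbb EY_k-2\Gamma_k$ is nonincreasing. By (A1), (A2) and (4),

$$a_0-a_{3K}\le2\rho^2+2\rho P+6P^{-2}\le P^3.$$

Consequently, whenever the indices stay in $[0,3K]$, the average of $a_k-a_{k+s}$ over $K$ consecutive values of $k$ is at most

$$sP^3/K=sP^9h^2. \tag{8}$$

Averaging (7) gives $\Pr(\tau\text{ is productive})\le8P^{-3}\le P^{-2}$.

For the second assertion, let $\ell=\ell_i$ and $K<k\le2K$. Apply (6) with $j=k-\ell$, $u=x^{k-\ell}$ and $v=x^k$. The later cost increments are centered and independent of $u$, so $\mathbb Ef_{c^k}(u)=\mathbb EY_{k-\ell}$. By (7), $\mathbb EY_k\le\mathbb EY_{k-\ell}+\Gamma_k-\Gamma_{k-\ell}$. It follows that

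$$\frac{\eta_i}{\sqrt{2\pi}}\ \mathbb E\|x^k-x^{k-\ell}\|\le a_{k-\ell}-a_{k+\ell}.$$

By (8), $\mathbb E\|x^\tau-x^{\tau-\ell}\|\le2\sqrt{2\pi}P^9\eta_i\le6P^9\eta_i$. Markov's inequality bounds the required probability by $12P^{-4}\le P^{-2}$. □

We now control near-degeneracy. Let

$$s(x,\varepsilon)=|\{j:\ 0<x_j\le\varepsilon\}|.$$

An earlier iterate determines the support of any nearby point, apart from its small components. The later noise allows only a small fraction of those components to be much smaller still.

**Theorem 3.3** *Assume* (A1)–(A4). *In the forward experiment, fix $i\in\{1,\dots,\omega\}$ and $K<k\le2K$. With probability at least $1-P^{-2}$, every face-stationary point $x$ for $(c^k,g^k)$ with $\|x-x^{k-\ell_i}\|\le r_i$ satisfies*

$$s(x,\eta_i^3)\le4^{-(i+1)}s(x,2r_i). \tag{9}$$

*Proof* We need an elementary estimate. Let $\Xi\in\mathbb R^D$ have independent components with densities at most $1/2$. If $\mathcal A$ is an affine subspace of codimension at least $t\ge1$, then

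$$\Pr\big(\operatorname{dist}_\infty(\Xi,\mathcal A)\le\delta\big)\le(D\delta)^t. \tag{10}$$

To see this, take $t$ independent equations valid on $\mathcal A$. Solve them for $t$ variables whose minor has the largest modulus. By Cramer's rule, the other variables then have coefficients of modulus at most one. Given the other components of $\Xi$, the event confines each of the $t$ selected components to an interval of length at most $2D\delta$. This proves (10).

Drop the index $i$ from $\eta_i,r_i,\ell_i$. Put $\beta=4^{i+1}\ge16$, so that $\eta=P^{-4\beta}$. Exactly one $k^*\in(k-\ell,k]$ is a multiple of $\ell$, and $\gamma_{k^*}\ge\eta^2$. Condition on the data up to iteration $k-\ell$ and on all $\zeta^j$ with $j\ne k^*$. This fixes $x^\circ=x^{k-\ell}$ and $H=\nabla^2f(x^\circ)$. Moreover,

$$(c^k,g^k)=\text{constant}+(\eta\xi,\ \gamma_{k^*}\zeta^{k^*}),$$

where $\xi$ is standard Gaussian and independent of $\zeta^{k^*}$. Estimate (10) applies to $\Xi=(\xi,\zeta^{k^*})$, with $D=\nu+p\le2P$.

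Suppose that a point $x$ as in the statement violates (9). Define

$$S=\{j:0<x_j\le2r\},\qquad J=\{j:0<x_j\le\eta^3\}\subseteq S,\qquad t=|J|.$$

Then $t\ge1$ and $|S|<\beta t$. Since $\|x-x^\circ\|\le r$, the support of $x$ is

$$B=\{j:x^\circ_j>r\}\cup S.$$

For given $t$, there are at most $\nu^{\beta t}\nu^t\le P^{2\beta t}$ possible pairs $(S,J)$.

Fix one pair. Let $\mathcal A$ consist of all $(c',g')$ for which there are $\mu$ and a vector $u$ vanishing outside $B\setminus J$ such that

$$g'=Gu,\qquad c'_B=\big[G^T\mu-\nabla f(x^\circ)-H(u-x^\circ)\big]_B. \tag{11}$$

This affine subspace is parametrized by $u$, $\mu$ and the components of $c'$ outside $B$. Its dimension is at most $(|B|-t)+p+(\nu-|B|)$. Its codimension is therefore at least $t$, whatever the ranks of the matrices involved.

In (11), take the multiplier $\mu$ of $x$, and let $u$ be $x$ with its components in $J$ set to zero. Let $c'$ agree with $c^k$ outside $B$. Then $\|u-x\|\le P\eta^3$. Face-stationarity, (A1) and (A2) give

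$$\|g'-g^k\|\le P^2\eta^3,$$

$$\|c'-c^k\|\le\|\nabla f(x)-\nabla f(x^\circ)-H(u-x^\circ)\|\le\tfrac12Pr^2+P^2\eta^3\le P^{27}\eta^2.$$

Divide the first error by $\gamma_{k^*}$ and the second by $\eta$. We find that $\Xi$ is within $\ell_\infty$-distance $P^{27}\eta$ of an affine subspace of codimension at least $t$. That subspace depends only on $(S,J)$ and the conditioning. By (10), the probability of a violation is at most

$$\sum_{t\ge1}P^{2\beta t}(2P^{28}\eta)^t=\sum_{t\ge1}(2P^{28-2\beta})^t\le\sum_{t\ge1}(2P^{-4})^t\le P^{-2}.\qquad\square$$

The main result combines these estimates and transfers them to the actual algorithm.

**Theorem 3.4** *Assume* (A1)–(A4), *and let the components of $c$ and $g-\bar g$ be independent and uniform on $[-\sigma,\sigma]$. Start* RCASET *with an integer $P_0\ge\max\{8,\nu,\rho,1/\sigma\}$. Almost surely, it stops after finitely many face solves at a strongly stationary point of* (2) *that is a strict local minimizer. For every $P=2^jP_0$ with integer $j\ge0$, with probability at least $1-2/P$ it uses at most*

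$$P^{\,101\cdot4^{\sqrt{\log_2\nu}}} \tag{12}$$

*face solves, and at most the square of this number of restorations. Probabilities refer to both the perturbation and the draws of the algorithm.*

*Proof* Consider the forward experiment with parameter $P$. Since $\tau$ is independent of the run, Theorem 3.3 also applies with $k=\tau$. Thus, outside an event of probability at most $(2\omega+1)P^{-2}\le1/P$, the following hold:

- iteration $\tau$ is not productive;
- $\|x^\tau-x^{\tau-\ell_i}\|\le r_i/2$ for every $i$;
- the conclusion of Theorem 3.3 holds at $k=\tau$ for every $i$.

We show that $x^\tau$ then passes the test in Step 4 for the data $(c^\tau,g^\tau)$.

Let $x$ be any face-stationary point for these data with $\|x-x^\tau\|\le\theta$. Since $\theta\le r_i/2$, inequality (9) applies to $x$ for every $i$. Also $2r_{i+1}=2P^{13}\eta_i^4\le\eta_i^3$ for $i<\omega$. Chaining the inequalities gives

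$$s(x,\theta)\le\nu\prod_{i=1}^\omega4^{-(i+1)}=\nu\,2^{-\omega(\omega+3)}<1.$$

Hence all positive components of $x$ exceed $\theta$. The same is true of $x^\tau$, so $x$ and $x^\tau$ have the same support. Furthermore, $\mathcal T(x^\tau,\theta)=\mathcal T(x^\tau,0)$. As Step 3 added no points,

$$d^T\nabla^2f(x^\tau)d\ge\kappa\|d\|^2\qquad\text{for all }d\in\mathcal T(x^\tau,0).$$

Take $d=x-x^\tau$, which lies in this subspace. Face-stationarity of both points yields

$$0=d^T\big(\nabla f(x)-\nabla f(x^\tau)\big)\ge(\kappa-\rho\theta/2)\|d\|^2.$$

Since $\rho\theta\le\kappa$, we obtain $x=x^\tau$. So no other face-stationary point lies within distance $\theta$ of $x^\tau$.

If $x^\tau$ were not strongly stationary, Step 2 would produce a face-stationary point with a smaller value. Its distance from $x^\tau$ would exceed $\theta$, making iteration $\tau$ productive. Therefore $x^\tau$ passes the test.

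Now compare this experiment with an actual round. In both, the outcome of the test is the same function of $\tau$, the increments up to $\tau$, and $(c^0,g^0)$. The index and the increments have the same distribution in both. Given them, $(c^0,g^0)$ is uniform on a cube of side $2\sigma$ in the forward experiment. In the actual round, it is uniform on that cube translated by $-\Sigma$, where

$$\Sigma=\sum_{k=1}^\tau(h\xi^k,\gamma_k\zeta^k).$$

These two uniform laws have total variation distance at most $\|\Sigma\|_1/(2\sigma)$. By (4), the two failure probabilities differ by at most

$$\frac{\mathbb E\|\Sigma\|_1}{2\sigma}\le\frac P2\Big(\nu h\sqrt{2K}+3pP^{-5}\Big)\le\frac P2\Big(\sqrt2P^{-2}+3P^{-4}\Big)\le\frac1P.$$

An actual round with parameter $P$ therefore fails with probability at most $2/P$.

Rounds do not use the output of earlier rounds, so we may regard all of them as being run. The algorithm continues beyond parameter $P$ only if that round fails. Letting $P\to\infty$ proves almost sure termination, and Theorem 3.1 gives strict local minimality.

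A round uses at most $2(2K+1)\le6K$ face solves. The pool has at most $1+4k$ points at the start of iteration $k$, so a round uses at most $15K^2$ restorations. Since $K$ at least doubles between rounds, the totals through parameter $P$ are at most $12K$ and $30K^2\le(12K)^2$. Finally,

$$12K\le P^{20+96\cdot4^\omega}\le P^{101\cdot4^\omega},$$

and (3) gives (12). □

## 4 Implementation and Degenerate Cases

For quadratic $f$, convex or not, (A4) follows from boundedness. If the Hessian is positive definite on $\mathcal T(x,0)$, take the Newton step in that subspace, truncated at the first bound. A full step reaches a face-stationary point.

Otherwise, choose a nonzero $d\in\mathcal T(x,0)$ with nonpositive curvature, signed so that its slope is nonpositive. Follow it until a bound is reached. Every step that reaches a bound reduces the support, so a face solve takes at most $\nu+1$ steps of linear algebra.

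It remains to provide a restoration rule.

### 4.1 Positive Definite Lower Level

In the following class, the coupling matrix $N$ may have any rank, and the nominal problem may have any number of degenerate pairs. We write $A^+$ for the pseudoinverse of $A$.

**Theorem 4.1** *Let $f$ be quadratic, $E=I$, and $z^TMz\ge\mu_0\|z\|^2$ for all $z$, where $\mu_0>0$. Let $A$ have full row rank, and let $\hat y\ge\delta e$ with $\delta>0$ and $A\hat y=\bar b$ be given. Suppose that $8\sigma\sqrt p\,\|A^+\|\le\delta$, and that $\|y\|\le R$ whenever $y\ge0$, $Ay=b'$ and $(q',b')\in U$.*

*Then* (A1)–(A4) *hold with $\rho$ polynomial in $\nu$, $R$, $1/\delta$, $1/\mu_0$, $\|A^+\|$ and the norms of the data. If these quantities and $1/\sigma$ are polynomial in $\nu$, then with probability at least $1-2/\nu$,* RCASET *finds a strongly stationary strict local minimizer of* (2) *using $\exp(\nu^{o(1)})$ steps of linear algebra and linear complementarity problems with matrix $M$.*

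*Proof* Let $(w,z,y)\in F(q'',b'')$, and let $(q',b')$ be the new right-hand side, both in $U$. Put

$$d=A^+(b'-b''),\qquad \tilde y=\hat y+A^+(b''-\bar b),\qquad t=2\|d\|/\delta.$$

The bound on $\sigma$ gives $\tilde y\ge(\delta/2)e$ and $t\le1$. Hence $y'=(1-t)y+t\tilde y+d$ satisfies

$$y'\ge0,\qquad Ay'=b',\qquad \|y'-y\|\le(1+4R/\delta)\|d\|.$$

A linear complementarity problem with a positive definite matrix has a unique solution [21]. Let $(w',z')$ solve the one with constant term $q'+Ny'$, and put $\Delta=q'-q''+N(y'-y)$. Then

$$w'-w=M(z'-z)+\Delta,\qquad (z'-z)^T(w'-w)\le0.$$

Thus $\|z'-z\|\le\|\Delta\|/\mu_0$ and $\|w'-w\|\le(1+\|M\|/\mu_0)\|\Delta\|$. This proves (A3).

Complementarity also gives $\mu_0\|z\|\le\|q''+Ny\|$, which bounds the feasible sets. The point $\bar x$ is obtained from $\hat y$ by solving one complementarity problem. This proves (A1), and (A2) and (A4) follow because $f$ is quadratic. The last assertion is Theorem 3.4 with the least admissible $P_0$, since $4^{\sqrt{\log_2\nu}}\log\nu=\nu^{o(1)}$. □

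This class contains quadratic programs over a box, and hence the hard instances of [10].

### 4.2 Elastic Form of a General Problem

Let the matrices in (1) be arbitrary, except that the first equation is $e^Tx=g_1$ with $\bar g_1\ge3$. A bounded problem takes this form after adding a bound and its slack variable. Write the other equations as $\tilde Gx=\tilde g$, and replace them by

$$\tilde Gx+u-v=\tilde g,\qquad u,v\ge0,\qquad u^Tv=0.$$

Add a penalty $\Lambda e^T(u+v)$ to the objective, and draw uniform cost perturbations for the new variables. The result is again an MPEC with linear constraints. Any $x$ with a single nonzero component, equal to $\bar g_1$, gives a nominal feasible point.

To restore feasibility, multiply $x$ by $g_1'/g_1''$. This moves it by at most $|g_1'-g_1''|$, because $\|x\|\le e^Tx=g_1''$. Then take $u$ and $v$ as the positive and negative parts of the new residual. Thus (A1) and (A3) hold with a constant polynomial in the dimensions and the norms of the data.

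Theorem 3.4 applies to the elastic problem whenever that problem satisfies (A2) and (A4), in particular for quadratic $f$. The constant $\rho$ now also depends on $\Lambda$. If the output has $u=v=0$, its multipliers show that $x$ is strongly stationary for (2), and $x$ is a strict local minimizer of (2). Otherwise, the output is only a local solution of the penalized problem.

### 4.3 Near-Degeneracy after Perturbation

Perturbation does not make all vertices safely nondegenerate. Consider one complementary pair $(w,z)$, nonnegative variables $y_i,y_i'$, and the equations

$$w=q+z+\sum_{i=1}^L(2/3)^iy_i,\qquad y_i+y_i'=b_i\quad(i=1,\dots,L).$$

Take $\bar q=-1/2$, $\bar b=e$ and $\sigma=1/(16\sqrt{L+1})$. These constraints meet the conditions of Theorem 4.1 with constants polynomial in $L$.

For every perturbation, the numbers $t_i=(2/3)^ib_i$ satisfy $0<-q<2t_1$ and $t_i\le2t_{i+1}$. Start with the remainder $-q$ and process $i=1,\dots,L$ in order. If $t_i$ does not exceed the remainder, subtract it and set $y_i=b_i$. Otherwise set $y_i=0$. By induction, the remainder after step $i$ is less than $t_i$.

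Taking $w=0$ and $z$ equal to the final remainder gives a feasible vertex with

$$0<z<1.1\,(2/3)^L$$

almost surely. A bound based on a uniform nondegeneracy margin would therefore involve an exponentially large constant here. The bound (12) remains $\exp(\nu^{o(1)})$.

## 5 Concluding Remarks

Under (A1)–(A4) and a random perturbation, finite termination of the complementarity active-set method can be sharpened to an explicit bound that does not depend on the degeneracy of the nominal problem. The bound is asymptotic. Its constants are far too large for the stated parameters to be used in practice, and we report no computations.

The exponent in (12) comes from the first-order cost of restoration. While the cost vector moves by $\eta$, the proof allows the right-hand side to move only by about $\eta^2$, so successive scales shrink as powers. We do not know whether a polynomial bound holds under the same assumptions. Problems in which $M$ is only positive semidefinite need not satisfy (A3) with a moderate constant, and in general they are covered only through the elastic form.
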